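\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\bfSigma}{\mathbf{\Sigma}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\tA}{\tilde{\mathbf{A}}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cond}{\stackrel{\mathcal{D}}{\to}}
\newcommand{\inv}{^{-1}}

\newtheorem{theorem}{Theorem}[section]
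\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Large deviations of the diagonal entries of a sample precision matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\hat\bfSigma=n\inv\bfSigma^{1/2}\bfX_n\bfX_n^\top\bfSigma^{1/2}$, where the $p\times n$ matrix $\bfX_n$ has i.i.d.\ entries of mean zero and variance one, and let $p/n\to y\in(0,1)$. We find the exact exponential rate of the upper tail of a diagonal entry of $\hat\bfSigma\inv$, provided that the entries have a continuous distribution or $\bfSigma$ is diagonal. No moment beyond the second is needed. For diagonal $\bfSigma$, the central limit theorem of D\"ornemann and Dette gives the fluctuations that one would see if the other $p-1$ rows of $\bfX_n$ spanned a uniformly distributed subspace. We show that this model also gives the correct rate up to a fixed distance from the typical value, but in general no further. For random signs the rate function is computed explicitly. It leaves the prediction at a threshold, where it is neither differentiable nor convex, and the prediction also fails for nearby continuous distributions. The lower tail has no such transition if $\bfSigma$ is diagonal and the squared entries have all exponential moments.
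\end{abstract}

\section{Introduction}

The reciprocal of a diagonal entry of the sample precision matrix $\hat\bfSigma\inv$ is the residual variance in the regression of one variable on all the others. A large entry therefore indicates collinearity, and one would like to know how likely this is to arise by chance when the dimension $p$ is comparable to the sample size $n$.

The typical fluctuations are well understood. For a diagonal population covariance matrix, continuous i.i.d.\ entries with fourth moment $\nu_4<\infty$, and $p/n\to y<1$, \cite{DD22} proved that a diagonal entry is asymptotically normal. In their normalization the limiting variance is
\begin{equation}\label{rho}
\rho=2+(\nu_4-3)(1-y).
\end{equation}
Related limit theorems for differences of linear spectral statistics are due to \cite{CE20} and, for general population covariance matrices, to \cite{DD23}. Formula \eqref{rho} has a simple explanation. The entry is determined by the distance from one row of the data matrix to the span of the other rows. If this span were uniformly distributed, the squared distance would be the squared length of the row times an independent beta variable, and this product has the asymptotic variance \eqref{rho}. We call this the \emph{uniform model}, and we ask how far into the tails it remains correct.

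Exact tail exponents are available for normal data, through the inverse Wishart distribution; see also \cite{M11}. For other distributions there are concentration and small ball inequalities for the distance to a random subspace \citep{TV06,RV09,F24}, which do not identify the exponent. As far as we know, it has not been determined for non-normal entries when $y\in(0,1)$.

We determine the exponent of the upper tail under a second moment assumption. The population covariance matrix may be arbitrary if the entries have a continuous distribution, and it is assumed to be diagonal otherwise. The answer is the smallest rate predicted by the uniform model when the given row is replaced by an admissible \emph{deterministic} linear combination of the rows. In the diagonal case, the row itself is optimal near the typical value, and the curvature of the rate function recovers \eqref{rho} if $\nu_4<\infty$. Further out, it can be cheaper to make the row strongly correlated with a few others. We solve the variational problem for random signs and find a first order phase transition. For the lower tail, we show that the uniform model is always correct in the diagonal case, provided that the squared entries have all exponential moments.

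The closest earlier work concerns extreme eigenvalues. \cite{FHK08} expressed their large deviations through an infimum of Cram\'er rates over directions, for fixed $p$ and for certain $p=o(n)$. \cite{GH20} treated the largest eigenvalue of Wigner and Wishart matrices with sharp sub-Gaussian entries by tilting with spherical integrals. For general sub-Gaussian Wigner matrices, \cite{AGH21} and \cite{CDG23} found non-universal rates caused by a localized eigenvector. We borrow two ideas from these three papers. The first is to compare an integral over directions with its expectation, and the second is to fix the large coordinates of the direction beforehand. In our problem the integral is Gaussian, and the quantity of interest is monotone in the set of observations. This monotonicity allows us to dispense with tail assumptions for the upper tail.

Section \ref{sec_main} contains the results, which are proved in Sections \ref{sec_p1}--\ref{sec_p3}. Section \ref{sec_concl} lists the cases left open, and Appendix \ref{app} proves an estimate for regularized determinants.

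\section{Tail exponents for diagonal entries of the sample precision matrix}\label{sec_main}

The following assumptions are in force in the whole paper. The entries of $\bfX_n\in\R^{p\times n}$ are independent copies of a random variable $\xi$, whose law does not depend on $n$, and
\begin{equation}\label{ass}
\E[\xi]=0,\qquad \E[\xi^2]=1,\qquad p/n\to y\in(0,1).
\end{equation}
We call $\xi$ continuous if its law has no atoms. The columns of $\bfX_n$ are $\bfx_1,\dots,\bfx_n$, and $\bfx$ is a generic column. The matrix $\bfSigma=\bfSigma_n$ is deterministic and positive definite, and $\hat\bfSigma=n\inv\bfSigma^{1/2}\bfX_n\bfX_n^\top\bfSigma^{1/2}$. For $q=q_n\in\{1,\dots,p\}$ put
\[
\bfu=\frac{\bfSigma^{-1/2}\bfe_q}{\|\bfSigma^{-1/2}\bfe_q\|},\qquad
Q_n=\min_{\bfu^\top\bfw=1}\|\bfX_n^\top\bfw\|^2,\qquad T_n=\frac n{Q_n}\in(0,\infty].
\]
If $\hat\bfSigma$ is invertible, then
\[
T_n=\frac{(\hat\bfSigma\inv)_{qq}}{(\bfSigma\inv)_{qq}} .
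\]
For continuous $\xi$ and $p<n$ this holds almost surely. In general we take $T_n$ as the definition of this ratio.

The beta distribution with parameters $(n-p+1)/2$ and $(p-1)/2$ has, at speed $n$, the strictly convex rate function
\[
B(x)=\frac{1-y}2\log\frac{1-y}x+\frac y2\log\frac y{1-x},\qquad 0<x<1,
\]
which vanishes at $1-y$. We write $B_-(x)=B(x\wedge(1-y))$ for $0<x\le\infty$. For a real random variable $v$, let
\begin{equation}\label{defI}
J_v(s)=\sup_{\theta\ge0}\big\{-\theta s-\log\E[e^{-\theta v^2}]\big\},\qquad
I_v(t)=\inf_{s>0}\big\{J_v(s)+B_-(t/s)\big\}.
\end{equation}
Here $J_v$ is the Cram\'er rate for the lower tail of an average of $n$ copies of $v^2$, and $I_v$ is the corresponding rate for the product of this average and an independent beta variable. Thus the uniform model predicts the rate $I_\xi(t)$ for the event $\{T_n\ge1/t\}$ in the diagonal case. The typical value corresponds to $t=1-y$.

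\begin{theorem}[Upper tail of a diagonal entry]\label{thm1}
Assume \eqref{ass}, and assume that $\xi$ is continuous or that $\bfSigma$ is diagonal for all $n$. Then, for every $t\in(0,1-y)$,
\[
\frac1n\log\PR(T_n\ge1/t)+\cI_n(t)\to0,\qquad\text{where}\quad
\cI_n(t)=\inf_{\bfw\in\R^p:\ \bfu^\top\bfw=1}I_{\bfw^\top\bfx}(t).
\]
In the diagonal case, $\cI_n(t)$ converges to
\[
\cI(t)=\inf_{k\in\N}\ \inf_{a_1,\dots,a_k\in\R}I_{\xi+a_1\xi_1+\dots+a_k\xi_k}(t),
\]
where $\xi,\xi_1,\xi_2,\dots$ are i.i.d.
\end{theorem}

To prove this, we split a vector $\bfw$ into a part that ranges over $e^{o(n)}$ possibilities and an orthogonal part with small coordinates. The minimum over the second part is expressed by a Gaussian integral, whose normalizing determinant is essentially deterministic at speed $n$. The expectation of the integrand factorizes over the observations and can be evaluated by the classical central limit theorem. The function $B$ then arises from the radial integration.

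If $\bfu$ has no large coordinate, the law of a continuous $\xi$ disappears from the answer, and the rate of the normal case holds in the entire upper tail.

\begin{corollary}\label{cor}
Assume \eqref{ass}, let $\xi$ be continuous, and let $\|\bfu\|_\infty\to0$. Then, for every $t\in(0,1-y)$,
\[
\frac1n\log\PR(T_n\ge1/t)\to-\frac12\Big(t-(1-y)-(1-y)\log\frac t{1-y}\Big).
\]
\end{corollary}

In the diagonal case we always have $\cI\le I_\xi$. The next theorem shows that equality holds near the typical value and can fail further out. Let
\[
h(r)=\frac{1+r}2\log(1+r)+\frac{1-r}2\log(1-r)=\sum_{k\ge1}\frac{r^{2k}}{2k(2k-1)},\qquad |r|\le1 .
\]

\begin{theorem}[Range of validity of the uniform model]\label{thm2}
Assume \eqref{ass}.
\begin{enumerate}
\item[(a)] There is $t_0\in(0,1-y)$, depending on $y$ and the law of $\xi$, such that $\cI=I_\xi$ on $(t_0,1-y)$. If $\nu_4=\E[\xi^4]<\infty$, then, with $\rho$ as in \eqref{rho},
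\[
\cI\big((1-y)(1-z)\big)=\frac{(1-y)z^2}{2\rho}\,(1+o(1)),\qquad z\downarrow0 .
\]
\item[(b)] If $\xi$ is symmetric and unimodal, or has a nonnegative characteristic function, then $\cI=I_\xi$ on $(0,1-y)$.
\item[(c)] If $\PR(\xi=1)=\PR(\xi=-1)=1/2$, then for $t\in(0,1-y)$ we have $I_\xi(t)=B(t)$ and
\begin{equation}\label{rad}
\cI(t)=\min_{0\le r<1}\Big\{h(r)+B_-\Big(\frac t{1-r^2}\Big)\Big\}.
\end{equation}
There is $t_c\in(0,1-y)$ such that $\cI=B$ on $[t_c,1-y)$ and $\cI<B$ on $(0,t_c)$. For $t<t_c$, every minimizer in \eqref{rad} satisfies $r>\sqrt y$. The function $\cI$ is not differentiable at $t_c$ and is not convex in any neighborhood of $t_c$. Moreover, $\cI(t)\to\log2$ as $t\downarrow0$.
\item[(d)] Fix $t<t_c$. Then $\cI(t)<I_\xi(t)$ for all laws with mean zero and variance one in some weak neighborhood of the law in (c). In particular, this happens for some bounded continuous $\xi$.
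\end{enumerate}
\end{theorem}

\begin{remark}~
\begin{enumerate}
\item The parameter $r$ in \eqref{rad} corresponds to the empirical correlation of the $q$th row with one other row. Producing it costs $h(r)$ and multiplies the residual variance by $1-r^2$. The optimal correlation jumps at $t_c$. The limit $\log2$ is the cost of two equal rows, which also gives the exponential order of the singularity probability of square sign matrices \citep{T20}.
\item For diagonal $\bfSigma$, the law of $T_n$ does not depend on $q$. By a union bound, Theorem \ref{thm1} also holds for the maximum of the $p$ normalized diagonal entries.
\item Corollary \ref{cor} applies, for example, to $\bfSigma^{-1/2}=\bfI+\mathbf 1\mathbf 1^\top$. Continuity cannot be dropped from it. For this matrix and random signs, $Q_n=0$ whenever the first two rows of $\bfX_n$ add up to zero. This has probability $2^{-n}$, whereas the rate in the corollary is unbounded as $t\downarrow0$.
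\end{enumerate}
\end{remark}

Our last result concerns unusually small entries. Under its assumptions, which cover all bounded $\xi$, the rate is the one predicted by the uniform model for every $t$.

\begin{theorem}[Lower tail of a diagonal entry]\label{thm3}
Assume \eqref{ass}, let $\bfSigma$ be diagonal, and let $\E[e^{c\xi^2}]<\infty$ for all $c>0$. Put $J^+(s)=\sup_{\theta\ge0}\{\theta s-\log\E[e^{\theta\xi^2}]\}$. Then, for every $t>1-y$,
\[
\frac1n\log\PR(T_n\le1/t)\to-\inf_{1-y\le x<1}\big\{B(x)+J^+(t/x)\big\}\in[-\infty,0].
\]
\end{theorem}

\section{Proof of Theorem \ref{thm1}}\label{sec_p1}

A sequence of events is called \emph{negligible} if, for every $L$, its probabilities are eventually at most $e^{-Ln}$. We write $\bfA=\bfX_n^\top$, and $\|\cdot\|_F$ is the Frobenius norm. Lemma \ref{lem_det} provides sets $\mathcal G_n\subset\R^p$ with $\PR(\bfx\in\mathcal G_n)\to1$. Let $\tA$ be the matrix with rows $\bfx_j^\top 1\{\bfx_j\in\mathcal G_n\}$, so that $\|\tA\bfw\|\le\|\bfA\bfw\|$ for all $\bfw$.

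Let $F_y$ be the Mar\v cenko--Pastur distribution and $L_\kappa=\int\log(x+\kappa)\,dF_y(x)$. As $\kappa\downarrow0$,
\[
L_\kappa\to L_0=-1-\frac{1-y}y\log(1-y);
\]
see \cite{BS10} for this integral. Finally, put
\[
\Gamma(z)=\max_{0<x<1}\{-zx-B(x)\},\qquad z\in\R .
\]
This function is smooth. The maximizer $x$ solves $B'(x)=-z$, and $\Gamma'(z)=-x$. The lemmas used below are collected in Section \ref{sec_aux}.

\begin{proof}[Proof of Theorem \ref{thm1}]
Steps 1--3 concern a local problem, and they apply equally along subsequences. Consider deterministic vectors $\bfw=\bfw_n$ of bounded norm with $\|\bfw\|\ge1/2$ and $\bfw^\top\bfx\cond v$. By Lemma \ref{lem_lin}(a), $0<\E[v^2]<\infty$. Let $V\subset\bfw^\perp$ be a deterministic subspace of dimension $d\ge p-2$, let $n^{-1/4}\le\delta_n\to0$, and put
\begin{gather*}
K(R,\delta)=\{\bb\in V:\ \|\bb\|\le R,\ \|\bb\|_\infty\le\delta\},\qquad K=K(R,\delta_n),\\
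Q^*=\min_{\bb\in K}\|\bfA(\bfw+\bb)\|^2,\qquad \tilde Q^*=\min_{\bb\in K}\|\tA(\bfw+\bb)\|^2\le Q^* .
\end{gather*}
We will show that, for every $t>0$,
\begin{align}
\limsup_{n\to\infty}\frac1n\log\PR(\tilde Q^*\le tn)&\le-I_v(t)\quad\text{for every }R>0,\label{locU}\\
\sup_{R>0}\ \liminf_{n\to\infty}\frac1n\log\PR(Q^*\le tn)&\ge-I_v(t).\label{locL}
\end{align}

\subsubsection*{Step 1: A Gaussian integral}
Fix $\lambda>0$ and put $C_n=(\pi/(\lambda n))^{d/2}e^{-ynL_0/2}$. We claim that for every $\gamma>0$ there is $R'\ge R$ such that, with $K'=K(R',2\delta_n)$ and outside a negligible event,
\begin{equation}\label{sandwich}
\frac{e^{-\gamma n}}{C_n}\int_Ke^{-\lambda\|\bfA(\bfw+\bb)\|^2}d\bb\le e^{-\lambda Q^*}\le e^{-\lambda\tilde Q^*}\le\frac{e^{\gamma n}}{C_n}\int_{K'}e^{-\lambda\|\tA(\bfw+\bb)\|^2}d\bb .
\end{equation}
The integrals refer to Lebesgue measure on $V$. To see this, let
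\[
N_\kappa=\int_V\exp\big(-\lambda\|\tA\bfg\|^2-\lambda\kappa n\|\bfg\|^2\big)\,d\bfg .
\]
Then $N_\kappa=(\pi/(\lambda n))^{d/2}D^{-1/2}$, where $D$ is the determinant of the compression of $n\inv\tA^\top\tA+\kappa\bfI$ to $V$. If $\|\tA\|_F^2\le2np$, the eigenvalues of this matrix lie in $[\kappa,2p+\kappa]$. By interlacing, the compression changes the determinant by at most a polynomial factor. By Lemma \ref{lem_det} we can therefore fix $\kappa>0$ so small that $\lambda\kappa R^2\le\gamma/2$ and, outside a negligible event, $|\log(N_\kappa/C_n)|\le\gamma n/2$.

Let $\bb_0$ minimize $H(\bb)=\|\bfA(\bfw+\bb)\|^2+\kappa n\|\bb\|^2$ over the convex set $K$. The first order condition gives, for $\bb\in K$,
\[
\|\bfA(\bfw+\bb)\|^2+\kappa nR^2\ge H(\bb)\ge Q^*+\|\tA(\bb-\bb_0)\|^2+\kappa n\|\bb-\bb_0\|^2 .
\]
Integration yields the first inequality in \eqref{sandwich}.

For the last inequality, note that the normal distribution with normalizing constant $N_\kappa$ has covariance at most $(2\lambda\kappa n)\inv\bfI$. For large $n$ it gives mass at least $1/2$ to the symmetric set $K''=K(R'',\delta_n)$, where $R''=(2/(\lambda\kappa))^{1/2}$. Let $\bb_1$ attain $\tilde Q^*$. Pairing $\bfg$ with $-\bfg$ and using $\cosh\ge1$, we get
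\[
\int_{K''}e^{-\lambda\|\tA(\bfw+\bb_1+\bfg)\|^2}d\bfg\ge e^{-\lambda\tilde Q^*}\int_{K''}e^{-\lambda\|\tA\bfg\|^2}d\bfg\ge\frac12e^{-\lambda\tilde Q^*}N_\kappa .
\]
Since $\bb_1+K''\subset K'$ for $R'=R+R''$, the claim follows.

\subsubsection*{Step 2: Calculation of the expectation}
For $s,\theta\ge0$ and $\varepsilon,M>0$ define
\begin{gather*}
\cA=\Big\{\Big|\frac1n\sum_{j=1}^n\big((\bfw^\top\bfx_j)^2\wedge M\big)-s\Big|\le\varepsilon\Big\},\qquad x_{\bb}=\frac1{1+2\lambda\|\bb\|^2},\\
\omega_{\bb}(\bfx)=\exp\Big(-\lambda\big((\bfw+\bb)^\top\bfx\big)^2+(\lambda x_{\bb}-\theta)\big((\bfw^\top\bfx)^2\wedge M\big)\Big).
\end{gather*}
On $\cA$ we have
\begin{equation}\label{factor}
\Big|-\lambda\|\bfA(\bfw+\bb)\|^2-\sum_{j=1}^n\log\omega_{\bb}(\bfx_j)-n(\theta-\lambda x_{\bb})s\Big|\le n(\lambda+\theta)\varepsilon .
\end{equation}
For a standard normal variable $Z$ and $a\in\R$,
\begin{equation}\label{gauss}
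\E[e^{-\lambda(a+\sigma Z)^2}]=\sqrt x\,e^{-\lambda xa^2},\qquad x=(1+2\lambda\sigma^2)\inv .
\end{equation}
Hence Lemma \ref{lem_lin}(b) and a subsequence argument show that, for $k=0,1$ and uniformly in $\bb\in K'$,
\begin{equation}\label{mom}
\E\big[\omega_{\bb}(\bfx)\big((\bfw^\top\bfx)^2\wedge M\big)^k\big]=\sqrt{x_{\bb}}\;m_k(x_{\bb})+o(1),
\end{equation}
where
\[
m_k(x)=\E\big[(v^2\wedge M)^k\exp\big(-\lambda x(v^2-M)_+-\theta(v^2\wedge M)\big)\big].
\]
We have $\E[e^{-(\lambda+\theta)v^2}]\le m_0(x)\le\E[e^{-\theta(v^2\wedge M)}]$. In particular, the main term for $k=0$ is bounded away from zero on $K'$, so the error in \eqref{mom} changes its $n$th power by a factor $e^{o(n)}$. Both \eqref{factor} and \eqref{mom} remain true for $\tA$ if $\bfx$ is replaced by $\bfx1\{\bfx\in\mathcal G_n\}$ in the first term of the exponent of $\omega_{\bb}$, because the weights are bounded and $\PR(\bfx\in\mathcal G_n)\to1$.

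The ball of radius $\sigma$ in $V$ has volume $(2\pi e\sigma^2/d)^{d/2}e^{o(n)}$. With $x=(1+2\lambda\sigma^2)\inv$, the value of $L_0$ gives
\[
\frac1n\log\Big(\frac{(2\pi e\sigma^2/d)^{d/2}x^{n/2}}{C_n}\Big)\to\frac y2\log\frac{1-x}{xy}-\frac{1-y}2\log(1-y)+\frac12\log x=-B(x).
\]
Polar coordinates and Laplace's method now yield
\begin{equation}\label{radial}
\frac1n\log\Big(\frac1{C_n}\int_K\big(\sqrt{x_{\bb}}\,e^{-\lambda sx_{\bb}}\big)^nd\bb\Big)\to\max_{(1+2\lambda R^2)\inv\le x<1}\{-\lambda sx-B(x)\},
\end{equation}
and likewise for $K'$ and $R'$. Here we used that, since $\delta_n\ge n^{-1/4}$, the constraint on $\|\bb\|_\infty$ removes a uniformly vanishing fraction of the spheres of bounded radius in $V$. Combining \eqref{sandwich}, \eqref{factor}, \eqref{mom} and \eqref{radial}, we obtain for all values of the parameters
\begin{equation}\label{U}
\limsup_{n\to\infty}\frac1n\log\E[e^{-\lambda\tilde Q^*}1_{\cA}]\le\Gamma(\lambda s)+\theta s+\log\E[e^{-\theta(v^2\wedge M)}]+(\lambda+\theta)\varepsilon .
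\end{equation}

For a matching lower bound, take
\begin{equation}\label{stheta}
s=s_\theta=\frac{\E[v^2e^{-\theta v^2}]}{\E[e^{-\theta v^2}]}>0,\qquad\text{so that}\quad J_v(s)=-\theta s-\log\E[e^{-\theta v^2}].
\end{equation}
Let $R$ be so large that the maximum in \eqref{radial} equals $\Gamma(\lambda s)$. As $M\to\infty$, $m_k(x)\to\E[v^{2k}e^{-\theta v^2}]$ uniformly in $x\in[0,1]$. Thus, for large $M$, we have $|m_1/m_0-s|\le\varepsilon/2$ and $\log m_0\ge\log\E[e^{-\theta v^2}]-\varepsilon$. If the law of each $\bfx_j$ is reweighted by $\omega_{\bb}/\E[\omega_{\bb}(\bfx)]$, then by \eqref{mom} and Chebyshev's inequality the probability of $\cA$ tends to one, uniformly in $\bb\in K$. Consequently,
\begin{equation}\label{L}
\liminf_{n\to\infty}\frac1n\log\E[e^{-\lambda Q^*}1_{\cA}]\ge\Gamma(\lambda s)-J_v(s)-(\lambda+\theta+1)\varepsilon .
\end{equation}
The exceptional event in \eqref{sandwich} does not affect this bound, because the left side of \eqref{sandwich} is always at most $\operatorname{vol}(K)/C_n\le e^{O(n)}$.

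\subsubsection*{Step 3: The tail of the local problem}
We have $\PR(\tilde Q^*\le tn,\cA)\le e^{\lambda tn}\E[e^{-\lambda\tilde Q^*}1_{\cA}]$ and $\inf_{\lambda>0}\{\lambda t+\Gamma(\lambda s)\}=-B_-(t/s)$. For each $s\in[0,M]$, choose nearly optimal $\lambda$ and $\theta$ in \eqref{U}, and then a small $\varepsilon$. Finitely many of the intervals $(s-\varepsilon,s+\varepsilon)$ cover $[0,M]$. Hence the left side of \eqref{locU} is at most $-I_{|v|\wedge\sqrt M}(t)$. Letting $M\to\infty$ and using Lemma \ref{lem_cont} proves \eqref{locU}.

To prove \eqref{locL}, fix $\theta\ge0$, $s=s_\theta$ and $0<x<(t/s)\wedge(1-y)$. Put $\lambda=-B'(x)/s>0$, choose $R$ as for \eqref{L}, and let $0<\eta<t-sx$. For $0<\zeta<\lambda$ and either sign,
\[
\E\big[e^{-\lambda Q^*}1_{\cA}1\{\pm(Q^*/n-sx)>\eta\}\big]\le e^{-n\zeta(\eta\pm sx)}\,\E\big[e^{-(\lambda\mp\zeta)\tilde Q^*}1_{\cA}\big].
\]
Apply \eqref{U} with $\lambda\mp\zeta$ and large $M$, and recall that $\Gamma'(\lambda s)=-x$. The exponential growth rate of the right side is then at most
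\[
\Gamma(\lambda s)-J_v(s)-\zeta\eta+O(\zeta^2)+O(\varepsilon).
\]
If first $\zeta$ and then $\varepsilon$ are small, this is strictly less than the bound in \eqref{L}. So \eqref{L} remains true when the expectation is restricted to $\{|Q^*/n-sx|\le\eta\}$. It follows that
\begin{align*}
\liminf_{n\to\infty}\frac1n\log\PR(Q^*\le tn)&\ge\lambda(sx-\eta)+\Gamma(\lambda s)-J_v(s)-O(\varepsilon)\\
&=-B(x)-J_v(s)-\lambda\eta-O(\varepsilon).
\end{align*}
Let $\varepsilon\downarrow0$, $\eta\downarrow0$ and $x\uparrow(t/s)\wedge(1-y)$. The left side of \eqref{locL} is thus at least $-J_v(s_\theta)-B_-(t/s_\theta)$ for every $\theta\ge0$.

The values $s_\theta$ suffice for the infimum in \eqref{defI}. Indeed, $s_\theta$ is continuous, equals $\E[v^2]$ at $\theta=0$, and tends to $\operatorname{ess\,inf}v^2$ as $\theta\to\infty$. The function $J_v$ is nonincreasing, vanishes on $[\E[v^2],\infty)$ and is infinite below $\operatorname{ess\,inf}v^2$, while $s\mapsto B_-(t/s)$ is continuous and nondecreasing. This proves \eqref{locL}.

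\subsubsection*{Step 4: Reduction to bounded vectors and the lower bound}
Fix $t\in(0,1-y)$. The choice $\bfw=\bfu$, $s=1$ shows that $0\le\cI_n(t)\le B(t)$. Passing to subsequences, we may assume that $\cI_n(t)$ converges to some $\ell$.

Let $\cW=[-1,1]^p$ in the diagonal case and $\cW=\R^p$ otherwise. In the diagonal case $\bfu=\bfe_q$. A vector with $w_q=1$ can then be divided by a coordinate of largest modulus, and that coordinate can be exchanged with the $q$th. Since the coordinates of $\bfx$ are exchangeable, we see that in both cases
\begin{equation}\label{cube}
\PR(Q_n\le tn)\le p\,\PR\big(\exists\,\bfw\in\cW:\ \bfu^\top\bfw=1,\ \|\bfA\bfw\|^2\le tn\big).
\end{equation}
By the same argument and Lemma \ref{lem_cont}, the infimum defining $\cI_n(t)$ may be restricted to $\cW$.

Next, $J_{\bfw^\top\bfx}(s)\ge-s-\log\E[e^{-(\bfw^\top\bfx)^2}]$, and $B_-(t/s)\to\infty$ as $s\to\infty$. By Lemma \ref{lem_lin}(c), it follows that $I_{\bfw^\top\bfx}(t)\to\infty$ as $\|\bfw\|\to\infty$ in $\cW$, uniformly in $p$. Hence there are vectors $\bfw_n$ with
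\begin{equation}\label{nearmin}
\bfu^\top\bfw_n=1,\qquad 1\le\|\bfw_n\|=O(1),\qquad I_{\bfw_n^\top\bfx}(t)\to\ell .
\end{equation}
Along a further subsequence $\bfw_n^\top\bfx\cond v$, and $I_v(t)=\ell$ by Lemma \ref{lem_cont}. For $V=\{\bfu,\bfw_n\}^\perp$ we have $Q_n\le Q^*$ for every $R$. So \eqref{locL} gives $\liminf n\inv\log\PR(Q_n\le tn)\ge-\ell$.

\subsubsection*{Step 5: Conclusion via a net}
Fix $L>B(t)$. By Lemma \ref{lem_long}, at the cost of an error $pe^{-Ln}$ we may add a constraint $\|\bfw\|\le R$ in \eqref{cube}. Given such a vector $\bfw$, put $\delta=n^{-1/8}$ and
\[
S=\{k:\ |w_k|>\delta\ \text{ or }\ |u_k|>\delta^2\},\qquad |S|\le(R^2+1)\sqrt n .
\]
A subscript $S$ or $S^c$ means that the other coordinates are set to zero. Let $\bfu'=\bfu_{S^c}/\|\bfu_{S^c}\|$ if $\|\bfu_{S^c}\|>\delta$, and $\bfu'=\mathbf 0$ otherwise. Then $\|\bfu'\|_\infty\le\delta$. Let $U_S$ be the span of $\bfu'$ and the vectors $\bfe_k$, $k\in S$. The component of $\bfw$ orthogonal to $U_S$ is $\bb=\bfw_{S^c}-(\bfw^\top\bfu')\bfu'$, and
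\[
\|\bb\|\le R,\qquad\|\bb\|_\infty\le(1+R)\delta=:\delta_n,\qquad|\bfu^\top\bb|\le R\delta .
\]
For each possible $S$, choose a $1/n$-net of the ball of radius $R$ in $U_S$, with at most $(1+2Rn)^{|S|+1}$ points. Altogether there are $e^{O(\sqrt n\log n)}$ points. Let $\bfw_0$ be a point of the net in $U_S$ within distance $1/n$ of $\bfw-\bb$. Then $\bb\perp\bfw_0$ and
\begin{equation}\label{almost}
|\bfu^\top\bfw_0-1|\le R\delta+1/n .
\end{equation}
If $\|\tA\|_F^2\le2np$, then also $\|\tA(\bfw_0+\bb)\|\le\sqrt{tn}+2$. Therefore, for every $t'>t$ and large $n$,
\[
\PR(Q_n\le tn)\le2pe^{-Ln}+e^{o(n)}\max_{\bfw_0}\PR(\tilde Q^*\le t'n).
\]
The maximum is over the net points satisfying \eqref{almost}, and $\tilde Q^*$ is formed with $\bfw_0$ and $V=\bfw_0^\perp$.

Take a maximizing $\bfw_0$ and a subsequence along which $\bfw_0^\top\bfx\cond v$. By \eqref{almost} and Lemma \ref{lem_cont}, $I_v(t')\ge\ell-\frac12\log(t'/t)$. Now \eqref{locU} and $t'\downarrow t$ give $\limsup n\inv\log\PR(Q_n\le tn)\le-\ell$.

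Since $\{T_n\ge1/t\}=\{Q_n\le tn\}$, the first assertion follows. In the diagonal case, $\cI_n(t)$ is the infimum in the definition of $\cI(t)$ with $k=p-1$. This infimum decreases to $\cI(t)$ as $p\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $\bfu^\top\bfx\cond Z$, Lemma \ref{lem_cont} gives $\limsup\cI_n(t)\le I_Z(t)$. Conversely, take $\bfw_n$ as in \eqref{nearmin}. Then $\bfw_n-\bfu\perp\bfu$. By Lemma \ref{lem_lin}(b), every subsequential limit of $\bfw_n^\top\bfx$ has the form $v=v'+Z$ with independent summands. Formula \eqref{gauss} gives $J_v\ge J_Z$, and hence $\cI_n(t)\to I_Z(t)$. Finally, $J_Z(s)=(s-1-\log s)/2$ for $s\le1$. The infimum in \eqref{defI} is attained at $s=t+y$ and has the stated value.
\end{proof}

\subsection{Auxiliary results}\label{sec_aux}

The first lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem_det}
There are Borel sets $\mathcal G_n\subset\R^p$ with $\PR(\bfx\in\mathcal G_n)\to1$ such that, for all $\kappa,\varepsilon>0$ and outside a negligible event,
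\[
\|\tA\|_F^2\le2np,\qquad\big|\log\det(n\inv\tA^\top\tA+\kappa\bfI)-pL_\kappa\big|\le\varepsilon n .
\]
If $\E[e^{c\xi^2}]<\infty$ for some $c>0$, the same holds with $\bfA$ in place of $\tA$.
\end{lemma}

In the next two lemmas, $\cW=[-1,1]^p$. If $\xi$ is continuous, the choice $\cW=\R^p$ is allowed as well.

\begin{lemma}\label{lem_lin}~
\begin{enumerate}
\item[(a)] The variables $(\bfw^\top\bfx)^2$ with $p\in\N$ and $\|\bfw\|\le1$ are uniformly integrable.
\item[(b)] Suppose that $\|\bfw_n\|=O(1)$, $\bfw_n^\top\bfx\cond v$, $\bb_n\perp\bfw_n$, $\|\bb_n\|\to\sigma$ and $\|\bb_n\|_\infty\to0$. Then $(\bfw_n^\top\bfx,\bb_n^\top\bfx)\cond(v,\sigma Z)$, where $Z$ is standard normal and independent of $v$.
\item[(c)] Put $\psi(\bfw)=\E[e^{-(\bfw^\top\bfx)^2}]$ and $\ell(\bfw)=(1+\sum_k(w_k^2\wedge1))^{1/2}$. Then $\psi(\bfw)\le C/\ell(\bfw)$, where $C$ depends only on the law of $\xi$, and
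\[
\psi_R:=\sup\{\psi(\bfw):\ p\in\N,\ \bfw\in2\cW,\ \|\bfw\|\ge R-1\}\to0,\qquad R\to\infty .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\xi$ as the sum of a bounded centered variable and a centered variable of variance at most $\varepsilon$. The corresponding parts of $\bfw^\top\bfx$ have a uniformly bounded fourth moment and variance at most $\varepsilon$, respectively.

(b) Choose $\delta=\delta_n>0$ with $\|\bb_n\|_\infty\le\delta\to0$, and let $S$ be the set of coordinates of $\bfw_n$ that exceed $\sqrt\delta$ in modulus. Then $|S|=O(1/\delta)$, so $\|(\bb_n)_S\|^2=O(\delta)$, and this part of $\bb_n$ may be ignored. On $S^c$, both vectors have vanishing maximum norm, and their inner product tends to zero. By Lindeberg's theorem, the two sums over $S^c$ converge along subsequences to independent normal variables. They are independent of the sum over $S$, and the claim follows.

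(c) Let $\mathcal L(Y,a)=\sup_z\PR(z\le Y\le z+a)$. The Kolmogorov--Rogozin inequality \citep[Chapter 2]{P95} states that, for independent $Y_k$ and $0<a_k\le1$,
\[
\mathcal L\Big(\sum_kY_k,1\Big)\le C\Big(\sum_ka_k^2\big(1-\mathcal L(Y_k,a_k)\big)\Big)^{-1/2}.
\]
Choose $c\in(0,1]$ with $\mathcal L(\xi,c)<1$, and take $a_k=c(|w_k|\wedge1)$ for the nonzero coordinates. Since $\psi(\bfw)\le1\wedge C\mathcal L(\bfw^\top\bfx,1)$, the first bound follows. For the cube, it implies the second assertion, because $\|\bfw\|\le(1\vee\|\bfw\|_\infty)\ell(\bfw)$. For continuous $\xi$, use in addition that $\mathcal L(\bfw^\top\bfx,1)\le\mathcal L(\xi,1/\|\bfw\|_\infty)\to0$ as $\|\bfw\|_\infty\to\infty$.
\end{proof}

The proof of the following lemma uses a random perturbation to replace the operator norm by the Frobenius norm, as in the random rounding argument of \cite{L21}.

\begin{lemma}\label{lem_long}
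For every $L$ there is $R$ such that, for large $n$,
\[
\PR\big(\exists\,\bfw\in\cW:\ \|\bfw\|\ge R,\ \|\bfA\bfw\|^2\le n\big)\le e^{-Ln}.
\]
\end{lemma}

\begin{proof}
In this proof, constants $C$ do not depend on $R$. Let $\mathcal D=\{\bfw'\in2\cW: R-1\le\|\bfw'\|\le R+1\}$. Suppose that the event occurs and that $\|\tA\|_F^2\le2np$. After scaling, we may assume $\|\bfw\|=R$. If $\bfg$ is uniform on $[-p^{-1/2},p^{-1/2}]^p$, then $\bfw+\bfg\in\mathcal D$, and the mean of $\|\tA(\bfw+\bfg)\|^2$ is $\|\tA\bfw\|^2+\|\tA\|_F^2/(3p)\le2n$. By Jensen's inequality,
\begin{equation}\label{vol}
\int_{\mathcal D}e^{-\|\tA\bfw'\|^2}d\bfw'\ge p^{-p/2}e^{-2n}.
\end{equation}
On $\mathcal D$ we have $\psi\ge e^{-(R+1)^2}$. So the expectation of the left side of \eqref{vol} is
\[
\int_{\mathcal D}(\psi(\bfw')+o(1))^nd\bfw'\le e^{o(n)}\psi_R^{\,n-p}\int_{\mathcal D}\big(C/\ell(\bfw')\big)^pd\bfw' .
\]
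A vector in $\mathcal D$ has at most $(R+1)^2$ coordinates of modulus greater than one. If $\ell(\bfw')\le j$, its other coordinates lie in a ball of radius $j$. For fixed $j\ge1$, this part of $\mathcal D$ therefore has volume at most $e^{o(n)}(Cj/\sqrt p)^p$. Summing over the finitely many shells $j-1\le\ell(\bfw')<j$, $j\ge2$, bounds the last integral by $e^{o(n)}C^pp^{-p/2}$. By Markov's inequality, \eqref{vol} has probability at most $e^{Cn+o(n)}\psi_R^{\,n-p}$. The claim follows since $y<1$ and $\psi_R\to0$.
\end{proof}

\begin{lemma}\label{lem_cont}
For $t,t'>0$ and $c\ne0$, we have $I_{cv}(t)=I_v(t/c^2)$. The function $I_v$ is finite and nonincreasing, and $|I_v(t)-I_v(t')|\le\frac12|\log(t/t')|$. If $v_n\cond v$, then $I_{v_n}(t)\to I_v(t)$.
\end{lemma}

\begin{proof}
The scaling relation is immediate, and finiteness follows from $J_v(s)\le-\log\PR(v^2\le s)$. Monotonicity and the Lipschitz bound follow from
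\begin{equation}\label{xB}
xB'(x)=\frac12\Big(\frac y{1-x}-1\Big)\in\Big[-\frac{1-y}2,0\Big],\qquad0<x\le1-y .
\end{equation}
Now let $v_n\cond v$. Then $\log\E[e^{-\theta v_n^2}]$ converges locally uniformly in $\theta\ge0$. Suppose that $J_v(s)<\infty$ and $s'>s$. The concave function $-\theta s'-\log\E[e^{-\theta v^2}]$ vanishes at zero and is at most $J_v(s)-\theta(s'-s)$. It is thus negative at some $\theta_1$. For large $n$, the supremum defining $J_{v_n}(s')$ is then attained in $[0,\theta_1]$, so $J_{v_n}(s')\to J_v(s')\le J_v(s)$. Letting $s'\downarrow s$ gives $\limsup I_{v_n}(t)\le I_v(t)$.

Conversely, near minimizers $s_n$ for $I_{v_n}(t)$ are bounded and may be taken in $[t/(1-y),\infty)$. If $s_n\to s$ along a subsequence, then $\liminf J_{v_n}(s_n)\ge J_v(s)$, as one sees by fixing $\theta$. This gives the other inequality.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{sec_p2}

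In this section, $W$ denotes a finite linear combination $a_1\xi_1+\dots+a_k\xi_k$.

\begin{proof}[Proof of Theorem \ref{thm2}]
We treat the four parts in turn.

\subsubsection*{Part (a): A neighborhood of the typical value}
Let $\theta_0$ be as in Lemma \ref{lem_small} below. Since $B'(1-y)=0$, the function $s\mapsto B_-(t/s)$ is $\theta_0$-Lipschitz on $(0,1]$ for all $t$ in some interval $(t_0,1-y)$. Fix such a $t$ and let $s<1$.

Let $\theta$ maximize $-\theta s-\log\E[e^{-\theta\xi^2}]$ over $[0,\theta_0]$, and let $s'=s_\theta\le1$ be given by \eqref{stheta} with $v=\xi$. The derivative of the maximized function is $s_\theta-s$, which is positive at zero. Hence either $s'=s$, or $s'>s$ and $\theta=\theta_0$. In both cases Lemma \ref{lem_small} gives
\[
J_{\xi+W}(s)\ge-\theta s-\log\E[e^{-\theta\xi^2}]=J_\xi(s')+\theta_0(s'-s).
\]
It follows that
\[
J_{\xi+W}(s)+B_-(t/s)\ge J_\xi(s')+B_-(t/s')\ge I_\xi(t).
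\]
For $s\ge1$, the left side is at least $B(t)\ge I_\xi(t)$. Thus $\cI(t)=I_\xi(t)$.

If $1<\nu_4<\infty$, then $\log\E[e^{-\theta\xi^2}]=-\theta+(\nu_4-1)\theta^2/2+o(\theta^2)$ as $\theta\downarrow0$. By convexity and Taylor's formula,
\[
J_\xi(1-z_1)\sim\frac{z_1^2}{2(\nu_4-1)},\qquad B\big((1-y)(1-z_2)\big)\sim\frac{(1-y)z_2^2}{4y},\qquad z_1,z_2\downarrow0 .
\]
We minimize the sum over $z_1,z_2\ge0$ with $(1-z_1)(1-z_2)=1-z$. The expansion follows from
\[
\nu_4-1+\frac{2y}{1-y}=\frac\rho{1-y}.
\]
If $\nu_4=1$, then $J_\xi=\infty$ on $(0,1)$. In this case $I_\xi=B$ on $(0,1-y)$ and $\rho=2y$, so the expansion holds as well.

\subsubsection*{Part (b): Laws without a transition}
The function $a\mapsto\E[e^{-\theta(\xi+a)^2}]$ is maximal at zero. In the first case, this holds because a convolution of symmetric unimodal laws is symmetric and unimodal. In the second case, it follows by Fourier inversion. Conditioning on $W$ gives $J_{\xi+W}\ge J_\xi$.

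\subsubsection*{Part (c): Random signs}
Put $J^\circ(s)=h(\sqrt{1-s})$ for $0\le s\le1$. The power series of $h$ shows that $J^\circ$ is convex and strictly decreasing, and that $J^\circ(s)\ge(1-s)/2$. Also $J^\circ(0)=\log2$. The number $h(r)$ is the relative entropy of a sign with mean $r$ with respect to $\xi$. So the Gibbs variational formula gives, for $a\in\R$ and $\theta\ge0$,
\begin{equation}\label{gibbs}
-\log\E[e^{-\theta(\xi-a)^2}]=\min_{|r|\le1}\big\{h(r)+\theta(1-r^2)+\theta(a-r)^2\big\}.
\end{equation}
Fix $s\in(0,1)$ and take $\theta=-(J^\circ)'(s)$. By convexity, the right side of \eqref{gibbs} is at least $J^\circ(s)+\theta s$ for every $a$. Conditioning on $W$ yields $J_{\xi+W}(s)\ge J^\circ(s)$. On the other hand, \eqref{gibbs} with $a=r=\pm\sqrt{1-s}$ and arbitrary $\theta$ shows that $J_{\xi+W}(s)\le J^\circ(s)$ for $W=\sqrt{1-s}\,\xi_1$. Values $s>1$ are no better than $s=1$ and $W=0$. This proves \eqref{rad}, which we rewrite as
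\[
\cI(t)-B(t)=\min_{0<s\le1}G(t,s),\qquad G(t,s)=J^\circ(s)+B_-(t/s)-B(t).
\]
The minimum is attained, and all minimizers satisfy $s\ge t/(1-y)$. The choice $s=t/(1-y)$ shows that $\cI(t)<\log2$. As $t\downarrow0$, the minimizers must therefore tend to zero, and so $\cI(t)\to\log2$.

We have $G(t,1)=0$. By \eqref{xB}, the function $xB_-'(x)$ is strictly increasing on $(0,1-y]$ and zero afterwards. Thus
\begin{equation}\label{dG}
\partial_tG(t,s)>0\qquad\text{for }0<t<1-y,\ 0<s<1 .
\end{equation}
Hence the open set $\{t:\cI(t)<B(t)\}$ is an interval $(0,t_c)$. It is nonempty because $B(t)\to\infty$ as $t\downarrow0$, and $t_c<1-y$ by part (a). For $1-y\le s<1$, \eqref{xB} also gives
\[
2G(t,s)\ge1-s+(1-y)\log s>0 .
\]
So for $t<t_c$ every minimizer satisfies $s<1-y$, that is, $r>\sqrt y$.

Letting $t\uparrow t_c$, we find $s_c\in(0,1-y]$ with $G(t_c,s_c)=0$. By \eqref{dG}, there is $c>0$ such that for small $z>0$
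\[
\cI(t_c-z)\le B(t_c-z)-cz,\qquad\cI(t_c+z)=B(t_c+z).
\]
Therefore $\cI(t_c-z)+\cI(t_c+z)-2\cI(t_c)\le-cz+O(z^2)$. This rules out both differentiability and convexity at $t_c$.

\subsubsection*{Part (d): Nearby laws}
For random signs and $t<t_c$, the proof of (c) provides $r$ with $I_{\xi+r\xi_1}(t)<I_\xi(t)$. By Lemma \ref{lem_cont}, both sides are weakly continuous functions of the law of $\xi$. The left side is always at least $\cI(t)$.
\end{proof}

\subsection{An auxiliary result}

\begin{lemma}\label{lem_small}
There is $\theta_0>0$ such that $\E[e^{-\theta(\xi+W)^2}]\le\E[e^{-\theta\xi^2}]$ for all $\theta\in[0,\theta_0]$ and all $W$.
\end{lemma}

\begin{proof}
Otherwise the inequality fails along sequences $\theta_j\downarrow0$ and $W_j=\sigma_jU_j$, where $\sigma_j>0$ and $\E[U_j^2]=1$. Then $\E[e^{-\theta_j(\xi+W_j)^2}]\to1$, so $\sqrt{\theta_j}\,W_j\to0$ in probability. Let $g(x)=e^{-x^2}$. Since $W_j$ is centered and independent of $\xi$, Taylor's formula gives
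\[
\frac{\E[e^{-\theta_j(\xi+W_j)^2}]-\E[e^{-\theta_j\xi^2}]}{\theta_j\sigma_j^2}
=\E\Big[U_j^2\int_0^1(1-\tau)\,g''\big(\sqrt{\theta_j}(\xi+\tau W_j)\big)\,d\tau\Big].
\]
The integral is bounded and converges to $-1$ in probability. By Lemma \ref{lem_lin}(a), the right side tends to $-1$. This is a contradiction, as the left side is positive.
\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{sec_p3}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $\bfb\in\R^n$ be the $q$th row of $\bfX_n$, and let the other rows be the columns of $\bfY\in\R^{n\times d}$, where now $d=p-1$. Then $Q_n=\min_{\bb}\|\bfb-\bfY\bb\|^2$. We first treat deterministic vectors $\bfb=\bfb_n$ with
\begin{equation}\label{goodb}
\frac{\|\bfb\|^2}n\to s>0,\qquad \Delta(\bfb):=\frac1n\max_{|S|\le n^{2/3}}\|\bfb_S\|^2\to0,
\end{equation}
and show that
\begin{equation}\label{laplace}
\frac1n\log\E[e^{\lambda Q_n}]\to\Gamma(-\lambda s),\qquad\lambda>0 .
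\end{equation}
If $\bfY$ has standard normal entries, then $Q_n/\|\bfb\|^2$ has the beta distribution of Section \ref{sec_main}, and \eqref{laplace} follows by Laplace's method. It therefore suffices to compare $\bfY$ with a normal matrix. In Steps 1 and 2 we only use that the entries of $\bfY$ are sub-Gaussian, so these steps apply to normal entries too.

\subsubsection*{Step 1: Comparison for a regularized distance}
For $\kappa>0$, put $\bfG=\bfI+\bfY\bfY^\top/(\kappa n)$ and
\[
Q_{n,\kappa}=\min_{\bb}\big\{\|\bfb-\bfY\bb\|^2+\kappa n\|\bb\|^2\big\}=\bfb^\top\bfG\inv\bfb .
\]
Let $\bfz\sim\mathcal N(\bfb,(2\lambda)\inv\bfI)$ be independent of $\bfY$. Completing the square gives
\[
\E_{\bfz}\big[e^{-\lambda\|\bfY^\top\bfz\|^2/(\kappa n)}\big]=(\det\bfG)^{-1/2}e^{\lambda(Q_{n,\kappa}-\|\bfb\|^2)} .
\]
Take expectations and apply the last assertion of Lemma \ref{lem_det} to $\bfY$. Its exceptional event can be ignored, because $0\le Q_{n,\kappa}\le\|\bfb\|^2$ and $\det\bfG\ge1$. We obtain
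\begin{equation}\label{dual}
\log\E[e^{\lambda Q_{n,\kappa}}]=\lambda\|\bfb\|^2+\frac d2(L_\kappa-\log\kappa)+\log\E[\varphi(\bfz)^d]+o(n),
\end{equation}
where
\[
\varphi(\bfz)=\E_{\xi}\Big[\exp\Big(-\frac\lambda{\kappa n}\Big(\sum_{j=1}^nz_j\xi_j\Big)^2\Big)\Big].
\]
For normal entries this function is $\varphi_0(\bfz)=(1+2\lambda\|\bfz\|^2/(\kappa n))^{-1/2}$. We claim that
\begin{equation}\label{compare}
\log\E[\varphi(\bfz)^d]=\log\E[\varphi_0(\bfz)^d]+o(n).
\end{equation}
Both functions lie between $e^{-\lambda\|\bfz\|^2/(\kappa n)}$ and $1$. So both expectations are at least $e^{-O(n)}$, and they may be restricted to $\{\|\bfz\|^2\le C_1n\}$ for a large constant $C_1$. On this set $\varphi$ and $\varphi_0$ are bounded away from zero. In particular, replacing $d$ by $d-1$ changes the right side of \eqref{dual} by $o(n)$.

For the upper bound in \eqref{compare}, let $S=\{j:|z_j|>n^{1/4}\}$, so that $|S|\le C_1\sqrt n$. Condition on the $\xi_j$ with $j\in S$ and apply Lindeberg's theorem to the others. The error is uniform in the resulting shift, since the test functions are uniformly bounded and Lipschitz. By \eqref{gauss}, the normal expectation is largest for shift zero. Hence $\varphi(\bfz)\le(1+o(1))\varphi_0(\bfz_{S^c})$, uniformly in $\|\bfz\|^2\le C_1n$.

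There are $e^{o(n)}$ possible sets $S$. For each fixed $S$, the vectors $\bfz_S$ and $\bfz_{S^c}$ are independent. By \eqref{goodb} and Markov's inequality, $\|\bfz_S\|^2=o(n)$ with probability at least $1/2$, uniformly in $S$. Thus $\E[\varphi_0(\bfz_{S^c})^d]\le e^{o(n)}\E[\varphi_0(\bfz)^d]$, and the upper bound follows.

For the lower bound, condition on $\|\bfz\|$ and $\bfb^\top\bfz$. This fixes $\varphi_0(\bfz)$, and the component of $\bfz$ orthogonal to $\bfb$ is uniform on a sphere. If $\|\bfz\|^2\le C_1n$, its maximum norm is at most $n^{1/4}$ with probability tending to one. The component along $\bfb$ has maximum norm $o(\sqrt n)$ by \eqref{goodb}. For such $\bfz$, Lindeberg's theorem gives $\varphi(\bfz)=(1+o(1))\varphi_0(\bfz)$ uniformly. This proves \eqref{compare}.

\subsubsection*{Step 2: Removing the regularization}
Put $c=(1-y)/2$. Let $\mathcal F_k$ be the event that the $k$th column of $\bfY$ is within distance $\sqrt{cn}$ of the span of the other columns. We use the Hanson--Wright inequality \citep{RV13} in the following form. If $\mathbf P$ is an orthogonal projection in $\R^n$ and $\boldsymbol\xi$ has i.i.d.\ standardized sub-Gaussian entries, then for every $a>0$ there is $c'>0$, independent of $n$ and $\mathbf P$, with
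\[
\PR\big(|\boldsymbol\xi^\top\mathbf P\boldsymbol\xi-\operatorname{tr}\mathbf P|\ge an\big)\le2e^{-c'n}.
\]
Given the other columns, $\mathcal F_k$ therefore has probability at most $2e^{-c'n}$. Deleting the $k$th column can only increase $Q_{n,\kappa}$. By \eqref{dual} for $d-1$ and for $d$ columns,
\[
\sum_{k=1}^d\E[e^{\lambda Q_{n,\kappa}}1_{\mathcal F_k}]\le e^{-c'n+o(n)}\,\E[e^{\lambda Q_{n,\kappa}}].
\]
Let $\hat\bb$ attain $Q_n$, so that $\|\bfY\hat\bb\|^2\le\|\bfb\|^2\le2sn$ for large $n$. If none of the events $\mathcal F_k$ occurs, then $\|\hat\bb\|_\infty\le C_2:=(2s/c)^{1/2}$. Apply Lemma \ref{lem_long} to $\bfY$, with the cube $\cW$ and $L=2\lambda s+1$. Its exceptional event contributes at most $e^{-n}$ to $\E[e^{\lambda Q_{n,\kappa}}]$. Outside all these events, $\|\hat\bb\|\le C_2R$, and so $Q_{n,\kappa}\le Q_n+\kappa nC_2^2R^2$. For large $n$ we conclude that
\[
\E[e^{\lambda Q_n}]\le\E[e^{\lambda Q_{n,\kappa}}]\le2e^{\lambda\kappa C_2^2R^2n}\,\E[e^{\lambda Q_n}],
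\]
where $C_2$ and $R$ do not depend on $\kappa$. Together with \eqref{dual} and \eqref{compare}, and after letting $\kappa\downarrow0$, this proves \eqref{laplace}.

\subsubsection*{Step 3: Conclusion via Cram\'er's theorem}
Let $B_+(x)=B(x\vee(1-y))$ for $x<1$, and $B_+(x)=\infty$ for $x\ge1$. The limit in \eqref{laplace} is smooth in $\lambda>0$, and its derivative ranges over $((1-y)s,s)$. Chernoff's bound and the tilting argument from Step 3 in Section \ref{sec_p1} give
\[
\frac1n\log\PR(Q_n\ge tn\mid\bfb)\to-B_+(t/s)
\]
for $t>(1-y)s$. For smaller $t$ this follows by monotonicity.

The convergence holds for every sequence satisfying \eqref{goodb}. It is therefore uniform over the vectors with $|\|\bfb\|^2/n-s|\le\varepsilon$ and $\Delta(\bfb)\le\varepsilon$, in the limit $n\to\infty$ followed by $\varepsilon\downarrow0$. For the random row $\bfb$ and every $a>0$,
\[
\PR(\Delta(\bfb)>\varepsilon)\le e^{o(n)}e^{-a\varepsilon n}\big(\E[e^{a\xi^2}]\big)^{n^{2/3}},
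\]
so this event is negligible. By Cram\'er's theorem, $\|\bfb\|^2/n$ satisfies a large deviation principle with a good rate function $\Lambda^*$, and $J^+(s)=\inf_{s'\ge s}\Lambda^*(s')$. Since $Q_n\le\|\bfb\|^2$, only values $s\ge t$ contribute. Covering compact sets of such values by finitely many short intervals, we obtain
\[
\frac1n\log\PR(Q_n\ge tn)\to-\inf_{s\ge t}\{\Lambda^*(s)+B_+(t/s)\}=-\inf_{1-y\le x<1}\{B(x)+J^+(t/x)\}.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec_concl}

For a diagonal population covariance matrix and $y\in(0,1)$, the model that explains the variance \eqref{rho} also gives the exact upper tail exponent near the typical value, for every centered law with unit variance. Theorem \ref{thm2} shows that this cannot be extended to the whole tail, even for bounded continuous entries. Theorem \ref{thm1} provides the exponent that takes its place.

Three cases are not covered here. The first is the upper tail for laws with atoms and non-diagonal $\bfSigma$, where vectors $\bfw$ of unbounded norm can matter. The second is the lower tail outside the assumptions of Theorem \ref{thm3}, where a few observations may carry a positive fraction of the residual sum of squares. The third consists of the boundary regimes $y=0$ and $y=1$.

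\appendix
\section{Details on the regularized determinant}\label{app}

Here we prove Lemma \ref{lem_det}. For bounded entries, the argument is that of \cite{GZ00}. The removal of observations reduces the general case to this one.

Let $\tau=n^{1/8}$, and let $\bfA'$ be obtained from $\bfA$ by setting all entries of modulus greater than $\tau$ to zero. Put $\eta_n=(\E[\xi^21\{|\xi|>\tau\}])^{1/2}+1/n\to0$ and
\[
\mathcal G_n=\Big\{\bfx\in\R^p:\ \sum_{k=1}^px_k^21\{|x_k|>\tau\}\le\eta_nn\Big\}.
\]
By Markov's inequality, $\PR(\bfx\notin\mathcal G_n)\le\eta_n$.

Fix $\varepsilon>0$. The probability that more than $\varepsilon n$ observations lie outside $\mathcal G_n$ is at most $2^n\eta_n^{\varepsilon n}$, so this event is negligible. For a fixed set of at most $\varepsilon n$ rows of $\bfA'$, Hoeffding's inequality shows that the sum of their squared entries exceeds $2\varepsilon n^2$ with probability at most $e^{-2\varepsilon n^{3/2}}$. There are at most $2^n$ such sets. Outside a negligible event, we thus have
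\[
\|\tA-\bfA'\|_F^2\le(\eta_n+2\varepsilon)n^2 .
\]
If $\E[e^{c\xi^2}]<\infty$, then also
\[
\PR(\|\bfA-\bfA'\|_F^2>\varepsilon n^2)\le e^{-c\varepsilon n^2}\big(\E[e^{c\xi^21\{|\xi|>\tau\}}]\big)^{np}=e^{-c\varepsilon n^2+o(n^2)}.
\]
By Hoeffding's inequality, the event $\{\|\bfA'\|_F^2>3np/2\}$ is negligible. The bounds on the Frobenius norms follow.

For an even Lipschitz function $f$ and an $n\times p$ matrix $\mathbf M$ with singular values $s_k(\mathbf M)$, let
\[
\Phi_f(\mathbf M)=\sum_{k=1}^pf\big(s_k(\mathbf M)/\sqrt n\big).
\]
By the Hoffman--Wielandt inequality, $\Phi_f$ is Lipschitz in the Frobenius norm, with constant at most that of $f$. It is convex if $f$ is convex, by convexity of trace functions applied to the symmetric dilation of $\mathbf M$. The logarithmic determinant in the lemma is $\Phi_f$ for $f(s)=\log(s^2+\kappa)$. By the estimates above, it suffices to treat $\Phi_f(\bfA')$.

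Since $f''$ is even and integrable, $f$ is a difference of two even convex Lipschitz functions. Let $g$ be one of them. The Mar\v cenko--Pastur theorem holds under \eqref{ass} \citep[Chapter 3]{BS10}. As $g$ has at most linear growth and $\E\|\bfA\|_F^2=np$, it gives
\[
p\inv\Phi_g(\bfA)\to\int g(\sqrt x)\,dF_y(x)
\]
in probability. The same holds for $\bfA'$, because $\E\|\bfA-\bfA'\|_F^2=o(n^2)$. So the medians of $p\inv\Phi_g(\bfA')$ converge to this integral.

Finally, the inequality of \cite{T96} states that a convex $1$-Lipschitz function of independent variables in $[-\tau,\tau]$ deviates from its median by more than $z$ with probability at most $4e^{-z^2/(16\tau^2)}$. A deviation of $\Phi_g(\bfA')$ by $\varepsilon n$ therefore has probability at most $4e^{-c'n^{7/4}}$ for some $c'>0$, and is negligible. This proves Lemma \ref{lem_det}.\qed

\end{document}
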